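# Hidden Quasiconcavity and Exponential Utility: The Long-Run Objectives Without Spurious Local Maxima

Claude

*Autonomous unpublished manuscript*

## Literature Review: Global Optimality of Policy Search Beyond Additive Rewards

The main contribution of this paper is a classification of the long-run objectives whose landscape over stationary policies has no traps in any ergodic Markov decision process (MDP). The question comes from the cost-aware MDPs of (Suttle et al., 2021). That work optimizes a ratio of long-run averages, such as the Omega ratio, by Q-learning and by an actor-critic method that approaches the stationary points of the objective. For which performance measures is such a local search a sound way to reach a global optimum?

We let the objective be a function of the entire law of the observation process, and we assume no reward function, additivity or Bellman equation. Theorem 1 shows that an objective that is continuous in this law is free of traps exactly when it is a quasiconcave function of the one-step frequencies. Theorem 2 admits objectives that are sensitive to rare events, provided some observation is worst. Exactly two more forms then appear: risk-averse exponential utility of an additive reward, and risk-seeking exponential utility of a *concave* function of the empirical frequencies. The last family appears to be new. Our results concern landscapes, and we do not prove convergence rates.

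Sufficient conditions for a benign landscape are well developed. Additive rewards are treated in (Agarwal et al., 2021; Bhandari and Russo, 2024), and (Zeng et al., 2023) proves that their superlevel sets are connected. Concave functions of the occupancy measure are treated in (Zhang et al., 2020; Zahavy et al., 2021). Hidden quasiconcavity is used for ratio objectives in (Suttle et al., 2022), while (Xia, 2026) gives dynamic programming methods for the Omega ratio. Exponential utility goes back to (Howard and Matheson, 1972). Its risk-seeking form is written as a concave program in (Anantharam and Borkar, 2017), and our sufficiency proof for the new family builds on that idea. These works do not show that the structure they use is necessary.

Existing necessity results start from other hypotheses. In (Shakerinava and Ravanbakhsh, 2022; Bowling et al., 2023), rewards are derived from the expected utility axioms. In (Marthe et al., 2023; Mu et al., 2024), an additive return is given and its admissible statistics are characterized. In (Chatterjee et al., 2011; Kozachinskiy, 2021), deterministic stationary policies are required to be optimal. None of these frameworks contains general concave utilities, for which randomization is essential.

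Two of our steps have precedents. The affine recursion in Lemma 4 is obtained as in (Kozachinskiy, 2021; Shakerinava and Ravanbakhsh, 2022), although we apply the argument to supporting hyperplanes rather than to the objective. The exchange of two states in Lemma 3 parallels the exchange of two neurons in (Brea et al., 2019).

## Formulating and Classifying Long-Run Objectives

Fix a finite set $\mathcal O$ of observations, which we also call letters. In a cost-aware MDP a letter is a reward-cost pair. An MDP has finitely many states and actions and a kernel $p(o,s'\mid s,a)$. It is *ergodic* if every stationary policy induces an irreducible chain. We write $\Pi$ for its set of stationary randomized policies.

A *source* is a finite Markov chain with one recurrent class, each of whose finitely many transitions emits a nonempty word. Its *stream* $X$ is the list of almost sure limiting frequencies of all words in its output, or equivalently the stationary law of the output. Let $q(X)$ be the vector of letter frequencies. By subdividing transitions, every stream can be generated by an irreducible source that emits one letter per step.

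An *objective* is a real-valued function $\Phi$ of streams. We write $\Phi(\pi)$ for its value on the stream of a policy $\pi$.

**Definition 1.** *A local maximizer $\pi$ of $\Phi$ on $\Pi$ is a trap if, for some better policy $\pi'$ and some $\varepsilon>0$, every continuous path from $\pi$ to $\pi'$ contains a policy of value at most $\Phi(\pi)-\varepsilon$. The objective is trap-free if no ergodic MDP has a trap.*

This requirement permits plateaus and saddle points. It holds in particular if local maxima are always global.

Call $\Phi$ *frequency-continuous* if $\Phi(X_n)\to\Phi(X)$ whenever the frequency of each word in $X_n$ tends to its frequency in $X$.

**Theorem 1.** *A frequency-continuous objective is trap-free if and only if $\Phi(X)=f(q(X))$ for a quasiconcave function $f$.*

Risk-sensitive objectives are not frequency-continuous, so we need weaker assumptions to include them. An *episode* is a finitely supported probability law on nonempty words, and we identify a word with its point mass. The product $\mu\nu$ is the law of the concatenation of independent draws. We write $\Phi(\mu)$ for the value of the stream of i.i.d. draws from $\mu$. Note that $\Phi(\mu\nu)=\Phi(\nu\mu)$ and $\Phi(\mu^k)=\Phi(\mu)$.

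A source is *proper* if it emits one letter per step and has no cycle outside its recurrent class.

**Assumption 1.** *On the proper sources with a given state set, $\Phi$ is continuous in the kernel.*

**Assumption 2.** *Let $\mu_n$ be the law of the output of the first $n$ transitions of an irreducible source with stream $X$, started at a fixed state. Then $\Phi(\zeta\mu_n)\to\Phi(X)$ for every episode $\zeta$.*

**Assumption 3.** *There is a worst letter $b$: for all episodes $\mu$, letters $o$ and $t\in[0,1]$, we have $\Phi((1-t)\mu+tb)\le\Phi((1-t)\mu+to)$.*

Assumption 2 says that increasingly rare restarts have a vanishing effect. Frequency-continuity implies Assumptions 1 and 2.

For $\eta\in\mathbb R^{\mathcal O}$, define under the stationary law of $X$

$$\Lambda_X(\eta)=\lim_{n\to\infty}\frac1n\log\mathbb E\exp\sum_{i=1}^n\eta(o_i).$$

We consider three types of sets of streams.

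- **Type I (risk-neutral):** $\{X: q(X)\in K\}$, where $K$ is convex.
- **Type II (risk-seeking):** $\{X:\inf_{\eta\in H}\Lambda_X(\eta)\ge0\}$, where $H\subset\mathbb R^{\mathcal O}$ is nonempty and convex.
- **Type III (risk-averse):** $\{X:-\Lambda_X(-\eta)\ge0\}$, for a single $\eta\in\mathbb R^{\mathcal O}$.

**Theorem 2.** *Under Assumptions 1–3, $\Phi$ is trap-free if and only if, for every $\rho\in(\inf\Phi,\sup\Phi)$, there is a set $S_\rho$ of type I, II or III such that*

$$\{\Phi>\rho\}\subset S_\rho\subset\{\Phi\ge\rho\}.\tag{1}$$

*The "if" direction needs only Assumption 1.*

The sets $S_\rho$ determine $\Phi$. To interpret type II, let $H$ be compact, put $U(q)=\min_{\eta\in H}\eta\cdot q$, and let $q_n$ be the empirical frequencies of the first $n$ letters. Varadhan's lemma and the minimax theorem give

$$\min_{\eta\in H}\Lambda_X(\eta)=\lim_{n\to\infty}\frac1n\log\mathbb E\,e^{nU(q_n)}.$$

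We do not use this identity in the proofs. Proposition 1 shows that every local maximum of this objective is global.

All three types occur. The objectives $\min_H\Lambda_X$ and $-\Lambda_X(-\eta)$ have levels of types II and III, because $\Lambda_X(\eta-\rho)=\Lambda_X(\eta)-\rho$. They satisfy Assumptions 1 and 2 by the spectral formula in Lemma A.1.1, since the transient block of a proper source is nilpotent. They satisfy Assumption 3 when $b$ minimizes every reward involved.

The portfolio problem of (Suttle et al., 2021) illustrates type I. The Omega ratio $\Omega$ of one-period returns (Keating and Shadwick, 2002) is a ratio of linear functions of $q$, so it is trap-free. Now compute it from sums of two consecutive returns, with returns in $\{2,-1\}$ and threshold $0$. The objective $\Omega/(1+\Omega)$ is frequency-continuous. It equals $1$ on the cycle $(2,-1)$ and $3/4$ on the cycle $(2,2,-1,-1)$, although their letter frequencies agree. By Theorem 1 it has a trap in some ergodic MDP. The same holds for every frequency-continuous objective that depends on the order of the observations.

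Our objectives see a policy only through its observations, so a penalty on the entropy of the policy is outside the model. We also do not classify objectives that satisfy neither frequency-continuity nor Assumption 3.

## Proofs of Theoretical Results

Assumption 1 is in force throughout. We first prove sufficiency. We then show that a trap-free objective survives the merging of states, and we use this to determine the supporting hyperplanes of its superlevel sets.

**Lemma 1.** *$\Phi$ is trap-free if and only if $\{\pi\in\Pi:\Phi(\pi)>\rho\}$ is connected for every ergodic MDP and every $\rho$.*

*Proof.* These sets are open in $\Pi$. If they are connected, they are path-connected, and there are no traps.

Conversely, suppose $\Phi(\pi_1)>\rho$ and $Z$ is a component of $\{\Phi>\rho\}$ that does not contain $\pi_1$. The function $\psi=(\Phi-\rho)\mathbb 1_Z$ is continuous on $\Pi$. For $t>0$, the set $\Pi_t=(1-t)\pi_1+t\Pi$ is the policy set of another ergodic MDP. In that MDP the chosen action is executed with probability $t$, and $\pi_1$ is followed otherwise.

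The number $\max_{\Pi_t}\psi$ is continuous in $t$, zero at $t=0$ and positive at $t=1$. Choose $t$ so that it lies in $(0,\Phi(\pi_1)-\rho)$. A maximizer lies in $Z$, is a local maximizer of $\Phi$ on $\Pi_t$, and is worse than $\pi_1\in\Pi_t$. Every path from it to $\pi_1$ leaves $Z$ and so takes the value $\rho$. It is therefore a trap. □

**Lemma 2.** *In an ergodic MDP, the policies whose streams lie in a given set of type I, II or III form a connected set.*

*Proof.* *Type I.* Policies correspond homeomorphically to occupancy measures (Lemma A.1.3), and $q$ is linear in the occupancy measure.

*Type II.* Let $\mathcal X$ be the polytope of probability vectors $x(s,a,o,s')$ that are supported on $\{p>0\}$ and have equal $s$ and $s'$ marginals. Let $q(x)$ be the letter marginal, and put

$$D(x)=\sum x(s,a,o,s')\log\frac{x(s,a,o,s')}{x(s,a)\,p(o,s'\mid s,a)},\qquad D_\pi(x)=\sum x(s,a)\log\frac{x(s,a)}{x(s)\,\pi(a\mid s)}.$$

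The function $G(x)=\inf_{\eta\in H}\eta\cdot q(x)-D(x)$ is concave and upper semicontinuous. The function $D_\pi(x)$ is nonnegative, jointly lower semicontinuous, and convex in each argument. It vanishes at any policy $\pi_x$ with $x(s)\pi_x(a\mid s)=x(s,a)$.

Apply Lemma A.1.2, and then Lemma A.2.1 on the face of $\mathcal X$ where $D_\pi<\infty$. This gives

$$\inf_{\eta\in H}\Lambda_\pi(\eta)=\max_{x\in\mathcal X}\,[G(x)-D_\pi(x)].\tag{2}$$

The compact set $\{(x,\pi):D_\pi(x)\le G(x)\}$ projects onto the convex set $\{G\ge0\}$ with convex fibers. It is connected by Lemma A.2.3. By (2), its projection to $\Pi$ is the set in question.

*Type III.* Put $M_\pi(s,s')=\sum_{a,o}\pi(a\mid s)p(o,s'\mid s,a)e^{-\eta(o)}$. By Lemma A.1.1, a policy $\pi$ belongs to the set exactly when $M_\pi h\le h$ for some vector $h>0$.

Let $\pi,\pi'$ have such vectors $h,h'$, and put $h_t=\min(h,th')$. Let $t$ range over a compact interval in $(0,\infty)$ at whose ends $h_t$ equals $th'$ and $h$. The set $\{\sigma\in\Pi:M_\sigma h_t\le h_t\}$ is convex. It is nonempty, since we may follow $\pi$ where $h\le th'$ and $\pi'$ elsewhere. By Lemma A.2.3, the union of these sets over $t$ is connected. It contains $\pi$ and $\pi'$ and lies in the set in question. □

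From now on a *measure* is a positive multiple of an episode, and $\Phi$ ignores the multiple. Products are extended bilinearly. Let $F_n$ be the set of measures on nonempty words of length at most $n$. A measure is *positive in $F_n$* if it charges every such word.

**Lemma 3.** *$\Phi$ is continuous on each $F_n$. If $\Phi$ is trap-free, the following also hold.*

*(a) $\Phi(\mu+\nu)\ge\min\{\Phi(\mu),\Phi(\nu)\}$ for all measures $\mu,\nu$.*

*(b) Let $\mu=uv+u'v'+\kappa$. Here $v,v'$ are episodes, $\kappa$ is a measure or zero, and $u,u'$ are measures that may also charge the empty word. Put*

$$\mu_\lambda=(u+u')\big(\lambda v+(1-\lambda)v'\big)+\kappa.\tag{3}$$

*Then $\Phi(\mu_\lambda)\ge\Phi(\mu)$ for some $\lambda\in[0,1]$.*

*Proof.* Take as states the words of length at most $n$. State $ow$ emits $o$ and moves to $w$. The empty word draws $ow$ from an episode $\mu\in F_n$ and does the same. This source is proper, it generates i.i.d. draws from $\mu$, and its kernel is affine in $\mu$. Continuity follows.

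For (a), give the empty word two actions, one for each normalized measure. Mix every row of the kernel, with weight $\varepsilon$, with the uniform law on letter-state pairs. The result is an ergodic MDP whose policy set is a segment. By Lemma 1 its objective is quasiconcave on that segment. Now let $\varepsilon\to0$.

For (b), normalize $\mu$ and generate it by the following source. At each restart, choose a branch and a word according to $u$, $u'$ and $\kappa$. Emit the word one letter at a time. Then enter a state $s$, enter a state $s'$, or restart, according to the branch. State $s$ emits a draw from $v$ and restarts, and $s'$ does the same with $v'$. The choice at a restart is made during the preceding transition, so an empty word in $u$ or $u'$ takes no step.

This source is proper. If we identify $s$ with $s'$ and mix their rows with weights $\lambda$ and $1-\lambda$, we obtain a proper source for $\mu_\lambda$.

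Fix $\rho<\Phi(\mu)$. Mix the kernel with the uniform law as before, obtaining a kernel $p_\varepsilon$ whose value exceeds $\rho$ for small $\varepsilon$. Let $\tau$ be the transposition of $s$ and $s'$. Consider the ergodic MDP with two actions at every state $y$:

$$p(o,y'\mid y,1)=p_\varepsilon(o,y'\mid y),\qquad p(o,y'\mid y,2)=p_\varepsilon(o,\tau y'\mid\tau y).$$

The two constant policies generate the same stream. The quantity $\pi(1\mid s)-\pi(2\mid s')$ equals $1$ at one of them and $-1$ at the other. By Lemma 1, some policy of value above $\rho$ has $\pi(1\mid s)=\pi(2\mid s')=:\lambda_\varepsilon$.

Identify $s$ and $s'$ as destinations. The two actions then agree at every other state. Under this policy, the rows of $s$ and $s'$ both become the same $\lambda_\varepsilon$-mixture of the two original rows. The policy therefore generates the stream of an $\varepsilon$-perturbation of the merged source. Letting $\varepsilon\to0$ along a subsequence gives $\max_\lambda\Phi(\mu_\lambda)\ge\rho$. Finally, let $\rho\uparrow\Phi(\mu)$. □

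In Lemmas 4–9, $\Phi$ is trap-free and satisfies Assumptions 1 and 2, and $\rho\in(\inf\Phi,\sup\Phi)$ is fixed. Let $P$ be the set of measures with $\Phi>\rho$. It is a convex cone, relatively open in each $F_n$. By Assumption 2, some episode has value below $\rho$, and some episode $\gamma$ lies in $P$. Fix $n_0\ge3$ with $\gamma\in F_{n_0-1}$.

Let $\bar P_n$ be the closure of $P\cap F_n$ in $F_n$, and put $\bar P=\bigcup_{n\ge n_0}\bar P_n$. Thus $\Phi\ge\rho$ on $\bar P$. Lemma 3(b) extends to these closures:

$$\text{if }\mu\in\bar P_n\text{ and every }\mu_\lambda\text{ lies in }F_n,\text{ then some }\mu_\lambda\text{ lies in }\bar P_n.\tag{4}$$

To see this, add to $\kappa$ a small multiple of an interior point of $P\cap F_n$, apply Lemma 3(b), and let the multiple tend to zero.

Given $\alpha:\mathcal O\to\mathbb R$ and $\beta:\mathcal O\to[0,\infty)$, define

$$L(o_1\cdots o_m)=\sum_{i=1}^m\beta(o_1)\cdots\beta(o_{i-1})\,\alpha(o_i),\qquad\beta(o_1\cdots o_m)=\prod_{i=1}^m\beta(o_i),\tag{5}$$

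and extend both functions linearly. Let $\mathcal L$ be the set of such functionals for which

$$L(\gamma)=1,\qquad L\ge0\text{ on }P,\qquad\beta=1+\theta\alpha\text{ on }\mathcal O\text{ for some }\theta\in\mathbb R.$$

For $L\in\mathcal L$ and episodes $\mu,\nu$, we have

$$L(\mu\nu)=L(\mu)+\beta(\mu)L(\nu),\qquad\beta(\mu\nu)=\beta(\mu)\beta(\nu),\qquad\beta(\mu)=1+\theta L(\mu).\tag{6}$$

We give $\mathcal L$ the topology of the parameters $(\alpha,\beta)$. Since $L(\gamma)=1$ forces $\alpha\ne0$, the set $\mathcal L$ is closed and $\theta$ is continuous on it.

For each episode $\nu$ we have $\gamma+t\nu\in P$ for small $t>0$. Hence there is a constant $C_\nu$ such that

$$L(\nu)\ge-C_\nu\quad\text{for all }L\in\mathcal L.\tag{7}$$

Also $\alpha(o)=L(o)$ and $\beta(o)=L(o\gamma)-L(o)$. It follows that $\{L\in\mathcal L:L(\mu)\le C\}$ is compact whenever $\mu$ is positive in some $F_n$ with $n\ge n_0$.

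Call an episode *regular* if, for some $n\ge n_0$, it is positive in $F_n$ and is a boundary point of $P\cap F_n$ with a unique supporting hyperplane.

**Lemma 4.** *The supporting hyperplane at a regular episode $\mu$ is given by an element of $\mathcal L$, called the tangent at $\mu$. No other element of $\mathcal L$ vanishes at $\mu$. If $\mathcal T$ is the set of all tangents, then*

$$\bar P=\{\nu:L(\nu)\ge0\text{ for all }L\in\mathcal T\}.\tag{8}$$

*Proof.* *Step 1: the form (5).* Let $\mu\in F_n$ be regular. For $k\ge2$, put $N=kn$ and $\sigma=\mu+\mu^2+\dots+\mu^k$. The measure $\sigma$ is positive in $F_N$ and generates the same stream as $\mu$, so $\sigma\notin P$. Approximating $\mu$ from $P\cap F_n$ shows that $\sigma$ and each $\mu^i$ lie in $\bar P_N$.

Choose a nonzero linear functional $\ell$ with $\ell\ge0$ on $\bar P_N$ and $\ell(\sigma)=0$. If $\ell(\gamma)=0$, openness at $\gamma$ gives $\ell\ge0$ on $F_N$, and then $\ell(\sigma)=0$ forces $\ell=0$. We may therefore normalize $\ell(\gamma)=1$. Also $\ell(\mu)=\ell(\mu^2)=0$.

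For a word $w$ in the support of $\mu$, the episode $\mu+\mu(w)(w\mu-w)$ appends a second draw whenever the first draw is $w$. This operation does not change the stream. The same approximation therefore puts this episode in $\bar P_N$, and so $\ell(w\mu)\ge\ell(w)$. The $\mu$-average of these inequalities is an equality, so each of them is an equality.

Fix a letter $o$. Suppose that episodes $v,v'\in F_{N-1}$ satisfy $\ell(v)>\ell(v')$ and $\ell(ov)<\ell(ov')$. For small $\varepsilon$, write $\sigma=\varepsilon v+\varepsilon ov'+\kappa$. The merged measures (3) satisfy

$$\ell(\sigma_\lambda)=\varepsilon(1-\lambda)[\ell(v')-\ell(v)]+\varepsilon\lambda[\ell(ov)-\ell(ov')]<0$$

for every $\lambda$, contradicting (4).

The affine functions $v\mapsto\ell(v)$ and $v\mapsto\ell(ov)$ thus never order two episodes oppositely. The first is nonconstant, so

$$\ell(ov)=\alpha(o)+\beta(o)\ell(v)\quad\text{for all episodes }v\in F_{N-1},$$

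with $\beta(o)\ge0$. Taking $v=\mu$ gives $\alpha(o)=\ell(o)$, so $\ell$ has the form (5). Taking $v=\gamma$ gives $\beta(o)=\ell(o\gamma)-\ell(o)$.

Both parameters are determined by the restriction of $\ell$ to $F_n$. That restriction is the unique normalized supporting functional at $\mu$, so the parameters do not depend on $k$. They define a single functional $L$ that is nonnegative on all of $P$. The same formulas prove the uniqueness assertion.

*Step 2: the relation $\beta=1+\theta\alpha$.* For a word or episode $\nu$, put $g_\nu(x)=L(\nu)+\beta(\nu)x$. These maps are nondecreasing, and $g_{\nu\nu'}=g_\nu\circ g_{\nu'}$. Define, over words $w$,

$$x_-=\inf_w g_w(0),\qquad x_+=\sup\{x:g_w(x)<0\text{ for some }w\}.$$

Since $L(\mu)=0$ and $L(\gamma)=1$, some word has $L(w)<0$. Hence $x_-<0<x_+$.

We claim that $g_\nu(x)>x$ for every episode $\nu\in P$ and every $x\in(x_-,x_+)$. Suppose instead that $g_\nu(x)\le x$. Choose words $w,w'$ with $g_w(x)<0$ and $g_{w'}(0)<x$. Then $L(w\nu^kw')\le g_w(x)<0$ for all $k$. But $\Phi(w\nu^kw')=\Phi(w'w\nu^k)>\rho$ for large $k$ by Assumption 2. This is a contradiction.

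Passing to the limit gives $g_\mu(x)\ge x$ near $0$, with equality at $0$. Thus $g_\mu$ is the identity.

Suppose that one of $x_\pm$ is finite, and call it $x_*$. Then $g_w(x_*)\ge x_*$ for every word $w$. For $x_-$, this follows from $g_w(g_{w'}(0))\ge x_-$. For $x_+$, a failure would give $x>x_+$ with $g_w(x)<x_+$, and hence $g_{w'w}(x)<0$ for some $w'$.

The $\mu$-average of these inequalities is an equality, so $g_o(x_*)=x_*$ for every letter $o$. This is the desired relation, with $\theta=-1/x_*$.

If both endpoints are infinite, the claim forces $\beta(\nu)=1$ for every episode $\nu\in P$. Applying this to $(1-t)\gamma+to$ for small $t\ge0$ gives $\beta(o)=1$. Hence $\theta=0$.

*Step 3: the identity (8).* Tangents are nonnegative on $\bar P$. Let $\nu\notin\bar P$. Choose $n\ge n_0$ with $\nu\in F_n$, and choose an interior point $\gamma'$ of $P\cap F_n$. Some point $\nu^\circ=(1-t)\gamma'+t\nu$ with $0<t<1$ lies on the boundary, and it is positive in $F_n$.

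By Lemma A.2.2, multiples of regular episodes converge to $\nu^\circ$. Rescale their tangents to equal $1$ at $\gamma'$. These functionals are bounded on $F_n$ in norm, because they are nonnegative on a ball around $\gamma'$. Their values at $\nu^\circ$ therefore tend to $0$, and their values at $\nu$ tend to $-(1-t)/t<0$. □

**Lemma 5.** *If $\nu\in\bar P$ charges every nonempty word of length at most $3$, then $\{L\in\mathcal L:L(\nu)=0\}$ is convex.*

*Proof.* Let $L_1,L_2$ belong to this set. Each $\alpha_i$ takes both signs, since $L_i(\gamma)=1$ and $L_i(\nu)=0$. We show that $\beta_1=\beta_2$.

Suppose, after relabeling, that $\beta_1(o)>\beta_2(o)$. Then there are episodes $v,v'\in F_2$ for which $d_i=L_i(v)-L_i(v')$ satisfies $d_1>0>d_2$. Indeed, $L_2$ would otherwise be an increasing affine function of $L_1$ on these episodes. The identity

$$L_i(oo')-L_i(oo'')=\beta_i(o)\,[\alpha_i(o')-\alpha_i(o'')]$$

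would then give $\beta_1=\beta_2$.

Write $\nu=\varepsilon ov+\varepsilon v'+\kappa$. The merged measures satisfy

$$L_i(\nu_\lambda)=\varepsilon d_i\,[\lambda-(1-\lambda)\beta_i(o)].$$

By (4), both values are nonnegative for some $\lambda$. Hence $(1-\lambda)\beta_1(o)\le\lambda\le(1-\lambda)\beta_2(o)$, which is impossible.

Thus all members of the set have the same $\beta$. If $\beta\not\equiv1$, then (6) and $L(\gamma)=1$ determine $L$. If $\beta\equiv1$, the remaining conditions on $\alpha$ are convex. □

The next lemma says that a perturbation that is small for all functionals near one tangent is tolerated by every functional.

**Lemma 6.** *Let $L_1$ be the tangent at $\mu$, and let $V$ be a neighborhood of $L_1$ in $\mathcal L$. There is $\delta>0$ such that, for every episode $\nu$ and every $T>0$,*

$$T\sup_{L\in V}|L(\nu)|<\delta\quad\Longrightarrow\quad\mu+\gamma+T\nu\in\bar P.$$

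*Proof.* By compactness and the uniqueness in Lemma 4, we may choose $\delta\in(0,1]$ so that $L(\mu)\le2\delta$ implies $L\in V$. We also require $\mu-\delta\gamma$ to be positive in the set $F_n$ in which $\mu$ is regular.

For $t\in[0,T]$, let $\phi_t$ be the minimum of $L(\mu+t\nu)$ over $\mathcal L$, and let $A_t$ be the set of minimizers. Testing with $L_1$ gives $\phi_t<\delta$. By (7), the minimum is attained, and all the sets $A_t$ lie in one compact set.

By (8), the measure $\mu+t\nu-\phi_t\gamma$ lies in $\bar P$. The functionals in $\mathcal L$ that vanish on it are exactly those in $A_t$. Hence $A_t$ is convex by Lemma 5.

No $L\in A_t$ has $L(\mu)=2\delta$, since then $L\in V$ and $\phi_t>\delta$. By convexity, either $L(\mu)<2\delta$ throughout $A_t$, or $L(\mu)>2\delta$ throughout $A_t$. By compactness, each alternative holds on a closed set of values of $t$. The first holds at $t=0$, so it holds at $t=T$.

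Thus $A_T\subset V$ and $\phi_T>-\delta\ge-1$. The conclusion follows from (8). □

In the remaining proofs, given a stream $X$, we let $\mu_n$ be the law of the first $n$ letters of an irreducible one-letter source for $X$.

**Lemma 7.** *If every tangent has $\theta=0$, then (1) holds with a set of type I.*

*Proof.* Put $K=\{q:\alpha\cdot q\ge0\text{ for every tangent}\}$, and let $q=q(X)$. By Lemma A.1.3, the expected letter counts of $\mu_n$ are $nq+e_n$, where $e_n$ is bounded and vanishes outside the support of $q$.

If $\Phi(X)>\rho$, then $\gamma\mu_n\in P$ for large $n$. Hence $1+\alpha\cdot(nq+e_n)\ge0$ for every tangent, and $q\in K$.

Conversely, let $q\in K$. Choose $m$ with $e_n+mq\ge0$ for all $n$. For $n\ge m$, (7) gives

$$L(\mu_n)\ge\alpha\cdot(e_n+mq)\ge-k,$$

where the positive integer $k$ depends on neither $n$ nor the tangent. Thus $\gamma^k\mu_n\in\bar P$, and Assumption 2 gives $\Phi(X)\ge\rho$. □

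*Proof of Theorem 1.* Sufficiency follows from Lemmas 1 and 2.

For necessity, only countably many level sets $\{\Phi=\rho\}$ contain a nonempty open subset of some $F_n$. Fix any other $\rho\in(\inf\Phi,\sup\Phi)$, and let $L_1$ be the tangent at a regular episode $\mu$.

Suppose $\theta_1<0$. A letter $o$ with $\alpha_1(o)<0$ has $\beta_1(o)>1$, so $L_1(\gamma+j^{-2}o^j)\to-\infty$. But the word frequencies generated by $\gamma+j^{-2}o^j$ tend to those generated by $\gamma$. These measures therefore lie in $P$ for large $j$, which is a contradiction.

Suppose $\theta_1>0$. The set $\{L_1<0\}$ is disjoint from $P$, and it is nonempty and open in $F_n$. By our choice of $\rho$, it contains an episode $\nu$ with $\Phi(\nu)<\rho$. On the neighborhood $V=\{L:\theta>\theta_1/2,\ L(\nu)<0\}$, (6) gives $|L(\nu^j)|\le2/\theta_1$ for all $j$.

Lemma 6 now gives a single $T>0$ with $\mu+\gamma+T\nu^j\in\bar P$ for all $j$. The word frequencies of these measures tend to those generated by $\nu$. Hence $\Phi(\nu)\ge\rho$, which is again a contradiction.

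By Lemma 7, (1) holds with type I for a dense set of levels. Two streams with the same letter frequencies cannot lie on opposite sides of such a level, so $\Phi=f\circ q$. Lemma 3(a), applied in $F_1$, shows that $f$ is quasiconcave. □

For a ratio objective, Lemmas 1–3 of (Suttle et al., 2021) reduce optimization to a root search over auxiliary MDPs with rewards $\eta^\rho=r-\rho c$. We can now say exactly when such auxiliary rewards exist.

**Corollary 1.** *For a frequency-continuous objective, the following are equivalent.*

*(a) It is trap-free, and in every ergodic MDP a deterministic policy maximizes it over $\Pi$.*

*(b) For each $\rho\in(\inf\Phi,\sup\Phi)$ there is a reward $\eta^\rho$ such that $\eta^\rho\cdot q(X)$ has the sign of $\Phi(X)-\rho$ whenever $\Phi(X)\ne\rho$.*

*Proof.* Under (a), Theorem 1 gives a quasiconcave $f$, and one-state MDPs show that $f$ is also quasiconvex. The sets $\{f>\rho\}$ and $\{f<\rho\}$ are disjoint, nonempty, convex and relatively open in the simplex. A separating functional is strictly positive on the first and strictly negative on the second, which gives (b).

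Under (b), $\Phi=f\circ q$ with $f$ both quasiconcave and quasiconvex. It is therefore trap-free, and it attains its maximum at a vertex of the occupancy polytope. □

We turn to objectives that are sensitive to rare events. Under Assumption 3, moving mass from the word $b$ to a one-letter word $o$ preserves $P$. Applying this near a regular episode shows that every tangent satisfies

$$\alpha(b)=\min_o\alpha(o)<0.\tag{9}$$

**Lemma 8.** *Under Assumption 3, one of the following holds.*

*(i) Every tangent has $\theta=0$.*

*(ii) Every tangent has $\theta>0$, and some episode $\nu_0$ satisfies $\inf_{\mathcal T}\beta(\nu_0)>1$.*

*(iii) There is exactly one tangent, and it has $\theta<0$.*

*In every case, $\beta(o)>0$ for all tangents and all letters.*

*Proof.* Suppose that the tangent $L_1$ at $\mu$ has $\theta_1>0$. By (6) and (9), $|L(b^j)|\le2/\theta_1$ for all $j$ on a neighborhood of $L_1$. Lemma 6 gives $T>0$ such that

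$$L(\mu+\gamma)+TL(b^j)\ge0\quad\text{for all }j\text{ and all }L\in\mathcal T.$$

A tangent with $\theta\le0$ would have $L(b^j)\le j\alpha(b)\to-\infty$. Hence every tangent has $\theta>0$ and $\beta(b)<1$. Multiply the display by $\theta$ and let $j\to\infty$. For $\nu_0=(\mu+\gamma)/2$, we obtain $\beta(\nu_0)\ge1+T/2$. This is (ii). Since $o\gamma^k\in P$ for large $k$, we also have $\beta(o)>0$.

Suppose instead that no tangent has $\theta>0$, and that some tangent $L_2$ has $\theta_2<0$. Take any tangent $L_1$, any word $w$, and any $B>\max\{1,\beta_1(w)\}$. On a small neighborhood of $L_1$, we have $|L(w^j)|\le CjB^j$ for a constant $C$. Lemma 6 then bounds

$$-L_2(w^j)=\frac{\beta_2(w)^j-1}{|\theta_2|}$$

from above by a constant times $jB^j$. Consequently,

$$\beta_2(w)\le\max\{1,\beta_1(w)\}.$$

Since $\beta_2(b)>1$, this gives $\beta_1(b)>1$, and hence $\theta_1<0$. We may therefore exchange the two tangents. It follows that $\max\{1,\beta_1(w)\}=\max\{1,\beta_2(w)\}$ for all words $w$.

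Taking $w=b$, and then $w=ob^j$ with $j\to\infty$, gives $\beta_1=\beta_2$. Hence $L_1=L_2$, which is (iii). Finally, take an episode $\nu$ with $\Phi(\nu)<\rho$. For large $k$ we have $o\nu^k\notin\bar P$. Thus $\beta(o)\beta(\nu)^k>1$, and $\beta(o)>0$. □

Write $\beta_\eta$ for the multiplicative function in (5) with $\beta_\eta(o)=e^{\eta(o)}$. In case (ii), an episode lies in $\bar P$ exactly when $\beta\ge1$ on it for every tangent. In particular, membership does not change when factors in a product are reordered.

**Lemma 9.** *In case (ii) of Lemma 8, the following set is convex:*

$$H=\{\eta:\eta(b)<0,\ \beta_\eta(\nu)\ge1\text{ for every episode }\nu\in P\}.$$

*Proof.* Since $H$ is closed in $\{\eta(b)<0\}$, it suffices to treat midpoints. Let $\eta_1,\eta_2\in H$ have midpoint $\bar\eta$, and write $\beta_1,\beta_2,\bar\beta$ for the corresponding functions. Suppose that $\bar\beta(\mu)<1$ for an episode $\mu\in P$.

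After a small perturbation, $\mu$ charges the support of $\nu_0$. Then $\mu-t\nu_0\in P$ for small $t>0$. Hence there is $\delta>0$ with $\beta(\mu)\ge1+\delta$ for every tangent.

Group the words in the support of $\mu^n$ by their letter counts. Let the groups have probabilities $p_1,\dots,p_m$ and representatives $w_1,\dots,w_m$. The number $m$ is polynomial in $n$, so we may fix $n$ with $(1+\delta)^n\ge2m$. Then

$$\max_ip_i\beta(w_i)\ge2\ \text{ for every tangent},\qquad p_i\bar\beta(w_i)<1\ \text{ for every }i.$$

Define the episodes $E_i=p_iw_i+(1-p_i)b^j$. Since $\beta_1(b),\beta_2(b)<1$, we may fix $j$ and $\chi<1$ so that

$$\beta_1(E_i)\beta_2(E_i)\le\chi\quad\text{for all }i.$$

Put $\xi_i=\log\beta_1(E_i)-\log\beta_2(E_i)$ and $R=\max_i\xi_i-\min_i\xi_i$. Fix $k\ge2$ with $2^k\ge m$ and $\chi^ke^{R/2}<1$.

For a vector $z$ of nonnegative integers with sum $k$, write $E^z=E_1^{z_1}\cdots E_m^{z_m}$. Let $Q$ be the compact set of probability vectors $x$ with $\sum_zx_zE^z\in\bar P$. It is nonempty, because every tangent has $\beta\big(\frac1m\sum_iE_i^k\big)\ge2^k/m\ge1$.

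List the vectors $z$ in nondecreasing order of $\xi\cdot z$. Take a shortest consecutive part of the list that supports an element of $Q$, and call its first and last entries $z^-$ and $z^+$. Among the elements of $Q$ supported there, choose $x$ to minimize $x_{z^-}x_{z^+}$. This minimum is positive, since the part is shortest.

We claim that $\xi\cdot(z^+-z^-)\le R$. Otherwise there are indices $i,l$ with $z_i^+>0$, $z_l^->0$ and $\xi_i>\xi_l$. Let $\mathbf e_i$ denote a unit vector, and apply (4) with

$$u=x_{z^+}E^{z^+-\mathbf e_i},\quad v=E_i,\qquad u'=x_{z^-}E^{z^--\mathbf e_l},\quad v'=E_l.$$

This produces another element of $Q$. A fraction $1-\lambda$ of the mass at $z^+$ moves to $z^+-\mathbf e_i+\mathbf e_l$, and a fraction $\lambda$ of the mass at $z^-$ moves to $z^--\mathbf e_l+\mathbf e_i$. Both destinations lie strictly between the two ends, because $0<\xi_i-\xi_l\le R$. The product of the end masses is multiplied by $\lambda(1-\lambda)\le1/4$. This contradicts minimality and proves the claim.

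The episode $\nu=\sum_zx_zE^z$ lies in $\bar P$, and $\eta_1,\eta_2\in H$. Therefore

$$1\le\beta_1(\nu)\beta_2(\nu)\le\sum_{z,z'}x_zx_{z'}\,\chi^k\,e^{\xi\cdot(z-z')/2}\le\chi^ke^{R/2}<1.$$

This contradiction shows that $\bar\eta\in H$. □

*Proof of Theorem 2.* Suppose that (1) holds at every level. If $\rho<\inf\Phi$, then $\{\Phi>\rho\}$ is all of $\Pi$. Otherwise, take two policies with values above $\rho$, and choose $\rho'>\rho$ below both values. By Lemma 2, they lie in a connected set on which $\Phi\ge\rho'$. Lemma 1 shows that $\Phi$ is trap-free.

Conversely, let $\Phi$ be trap-free, fix $\rho$, and apply Lemma 8. Case (i) is settled by Lemma 7.

In case (ii), let $S_\rho$ be the type II set given by the set $H$ of Lemma 9. Note that $H$ contains $\log\beta$ for every tangent. If $\Phi(X)>\rho$, then $\gamma\mu_n\in P$ for large $n$. Hence $\beta_\eta(\gamma)\beta_\eta(\mu_n)\ge1$, and so $\Lambda_X(\eta)\ge0$ for every $\eta\in H$.

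Now let $X\in S_\rho$. Suppose that its source has $d$ states and smallest positive transition probability $p_0$. Fix a tangent and $n>d$. Since $\Lambda_X(\log\beta)\ge0$, there is a state from which the expected value of $\beta$ on the next $n-d$ letters is at least $1$. That state can be reached from the initial state within $d$ steps. Bounding the $d$ remaining letters by (9), we obtain

$$\beta(\mu_n)\ge p_0^d\,\beta(b)^d.$$

Choose $k$ so that $\beta(\nu_0)^kp_0^d\ge1$ for every tangent, and choose $l$ so that $b^d\gamma^l\in P$. By (8), $\nu_0^k\gamma^l\mu_n\in\bar P$ for all $n>d$. Assumption 2 gives $\Phi(X)\ge\rho$.

In case (iii), an episode lies in $\bar P$ exactly when $\beta\le1$ on it. Let $S_\rho$ be the type III set given by $\eta=-\log\beta$. If $\Phi(X)>\rho$, then $\beta(\gamma)\beta(\mu_n)\le1$ for large $n$, so $\Lambda_X(-\eta)\le0$.

If $\Lambda_X(-\eta)\le0$, then $\beta(\mu_n)$ is bounded by Lemma A.1.1. Since $\beta(\gamma)=1+\theta<1$, some fixed $k$ gives $\gamma^k\mu_n\in\bar P$ for all $n$. Assumption 2 again gives $\Phi(X)\ge\rho$. □

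**Proposition 1.** *Let $H$ be nonempty, compact and convex. In every ergodic MDP, each local maximizer of $\Phi(\pi)=\min_{\eta\in H}\Lambda_\pi(\eta)$ is a global maximizer.*

*Proof.* Let $\pi$ be a local maximizer. Let $x$ attain the maximum in (2), and let $\eta$ attain the minimum. These form a saddle point, so $x$ attains the maximum in Lemma A.1.2 for $\eta$. In particular, $x(s)>0$ for every state.

If $D_\pi(x)>0$, moving $\pi$ toward $\pi_x$ strictly decreases $D_\pi(x)$ by convexity, and so increases $\Phi$. Hence $\pi=\pi_x$ and $\Phi(\pi)=G(x)$.

If a better policy exists, (2) gives $x'$ with $G(x')>G(x)$. Put $x_t=(1-t)x+tx'$. Then $\pi_{x_t}\to\pi$ as $t\downarrow0$, while $\Phi(\pi_{x_t})\ge G(x_t)>G(x)$. This contradicts local maximality. □

## A. Appendix

This appendix states the standard results used above.

### A.1. Finite Markov Chains

**Lemma A.1.1** (Perron–Frobenius theory; Seneta, 1981). *Let $M$ be an irreducible nonnegative matrix with spectral radius $r(M)$. Every row sum of $M^n$ lies between two positive constants times $r(M)^n$, and the largest row sum is at least $r(M)^n$. Moreover, $r(M)\le1$ if and only if $Mh\le h$ for some $h>0$.*

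*For an irreducible source with stream $X$, the number $\Lambda_X(\eta)$ is the unique $t$ for which the matrix*

$$M(s,s')=\sum_wp(w,s'\mid s)\,\beta_\eta(w)\,e^{-t|w|}$$

*has spectral radius $1$. For a one-letter source, it is the logarithm of the spectral radius at $t=0$.*

**Lemma A.1.2** (Donsker–Varadhan formula; Dembo and Zeitouni, 1998, §3.1; Anantharam and Borkar, 2017). *In an ergodic MDP, with the notation of Lemma 2,*

$$\Lambda_\pi(\eta)=\max_{x\in\mathcal X}\,[\eta\cdot q(x)-D(x)-D_\pi(x)].$$

*The maximizer is unique. It is the stationary law of the exponentially tilted chain, and it charges every state.*

**Lemma A.1.3** (Puterman, 1994, Chapter 8). *In an ergodic MDP, the map from a stationary policy to its stationary state-action distribution is a homeomorphism onto a polytope whose vertices correspond to deterministic policies. In a finite irreducible chain, the expected $n$-step sum of a reward differs from $n$ times its stationary mean by a bounded amount.*

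### A.2. Convexity and Connectedness

**Lemma A.2.1** (Sion, 1958). *Let $\mathcal X$ and $H$ be nonempty convex subsets of Euclidean spaces, with $\mathcal X$ compact. If $g(x,\eta)$ is continuous, concave in $x$ and convex in $\eta$, then $\inf_H\max_{\mathcal X}g=\max_{\mathcal X}\inf_Hg$.*

**Lemma A.2.2** (Rockafellar, 1970, §25). *For a convex subset of a Euclidean space with nonempty interior, the boundary points with a unique supporting hyperplane are dense in the boundary.*

**Lemma A.2.3.** *Let $W$ be a compact subset of a product of two Euclidean spaces. If its first projection is connected and its fibers over that projection are convex, then $W$ is connected.*

Indeed, a partition of $W$ into two nonempty closed sets cannot split a fiber. It would therefore induce such a partition of the projection.
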